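# EFFICIENT ESTIMATION OF BOUNDARY AND DISCONTINUITY POINTS WHEN MEASUREMENTS CAN BE REPEATED

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider estimation of a point at which a density jumps, when $n$ contaminated measurements can be made in all, and each can be spent either on a new unit or on one measured before. The density is bounded and, in a known window, Lipschitz on either side of the jump. The errors are centred and have an exponential moment, but their distribution and their variance $\sigma^2$ are unknown. We construct a sequential design and an asymptotically normal estimator with mean squared error asymptotic to $\sigma^2/\{n\kappa(\rho)\}$. Here $\rho$ is the ratio of the two one-sided limits of the density, and $\kappa(\rho)$ is the value of an explicit linear program. At a boundary point the risk is asymptotic to $\pi\sigma^2/(2n)$, whatever the size of the jump. For normal errors, at a boundary point or a jump between two positive values, we prove that these are the exact local asymptotic minimax risks over all designs and estimators, and that designs fixed in advance cannot improve on the rate $n^{-2/5}$.

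*Key words and phrases:* Boundary points, discontinuity points, efficiency bound, infinite-armed bandit, measurement error, replicated data, sequential design.

## 1. Introduction

We consider the problem of locating a boundary point, or another discontinuity point, of a density from data that contain measurement errors. Delaigle and Gijbels (2006) estimate such a point by maximizing a diagnostic function, the derivative of a deconvolving kernel estimator. They measure each of $n$ units once and take the error density as known. Their estimator becomes more accurate as the jump grows, but for normal errors it converges at a logarithmic rate. Slow rates are inherent in this design. For a piecewise Lipschitz density and ordinary smooth errors of order $\beta>1/2$, the minimax rate is $n^{-2/(2\beta+3)}$. See Neumann (1997), and Goldenshluger, Tsybakov and Zeevi (2006) for smoother classes.

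Only the units close to a jump say much about its position, and those are the ones we would like to measure accurately. This suggests a question. If the $n$ measurements may be distributed among the units in any way, in the light of the results so far, what is the smallest attainable risk, and how does it depend on the jump?

For a piecewise Lipschitz density and centred errors with an exponential moment, we attain the asymptotic variance $\sigma^2/\{n\kappa(\rho)\}$ without knowing the error distribution. The efficiency $\kappa$ depends on the density only through the ratio $\rho$ of its one-sided limits, and it equals $2/\pi$ at a boundary. Thus an endpoint can be located as accurately as if we had been handed a unit lying exactly on it and had averaged $2n/\pi$ measurements of that unit. For normal errors, at a boundary or a jump between positive values, we show that no design does better in the local minimax sense.

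Deconvolution with a fixed number of replicates has been studied by Delaigle, Hall and Meister (2008) and Meister and Neumann (2010), for example. Our sampling scheme is that of the infinite-armed bandit of Berry, Chen, Zame, Heath and Shepp (1997), and the closest results come from that literature. Carpentier and Valko (2015) show, for bounded observations, how to find a unit within $O_P(n^{-1/2})$ of an endpoint of the type considered here. Wang, Baharav, Han, Jiao and Tse (2022) treat estimation of the endpoint, and of other functionals, under normal errors. They determine the sequential sample complexity up to logarithmic factors and show that non-sequential designs are polynomially worse. The root-$n$ rate at a boundary is therefore known, and under weaker smoothness conditions than ours. We have not found in earlier work the exact risk, a limit distribution, or any corresponding result for an interior discontinuity.

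Exact constants for other criteria, namely cumulative regret and the probability of selecting a poor unit, are given by Bonald and Proutière (2013) and Gong and Sellke (2023). The idea of concentrating measurements on units near a threshold is also used in nested simulation (Broadie, Du and Moallemi (2011)). In the adaptive change-point problem of Lan, Banerjee and Michailidis (2009) the experimenter chooses where to sample, which is not possible here.

Section 2 describes the design and the estimator. Section 3 gives the limit distribution and the lower bounds, and Section 4 illustrates the constants. All proofs are collected in Section 5.

## 2. The Estimation Method

Let $X_1,X_2,\dots$ be i.i.d. with density $f_X$. The $j$th measurement of unit $i$ is $Y_{ij}=X_i+Z_{ij}$, where the $Z_{ij}$ are i.i.d. copies of a variable $Z$ and are independent of the $X_i$. A *design* makes at most $n$ measurements, choosing the unit each time from the earlier results and, possibly, independent random numbers. We write $T_i$ for the number of measurements of unit $i$, and call the design *fixed* if the $T_i$ are chosen in advance. For a given unit, $\bar Y(t)$ is the mean of its first $\lceil t\rceil$ measurements.

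Let $\tau$ be the discontinuity point, and put
$$a=f_X(\tau^-),\quad b=f_X(\tau^+),\quad d=b-a,\quad r_X=f_X-dI_{[\tau,\infty)},\quad \rho=\frac{\min(a,b)}{\max(a,b)}.$$
We call $\tau$ a boundary point if $f_X$ vanishes on one side of it. We suppose given a window $[A,B]$ and positive constants $L,c_0,c_1$, which bound the density and the errors as in Condition A below. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $\gamma_s$ is the centred normal density of variance $s$, and $\ell=\ln n$.

The efficiency is defined through the functions
$$m(z)=a+d\,\Phi(z),\qquad g(z)=\frac{m'(z)^2}{m(z)},\qquad D(z)=e^{-z^2/2}\int_0^ze^{u^2/2}\,du .$$
Let $\mathcal M$ be the set of non-zero, finitely supported, positive measures $\mu$ on $\mathbb R$ with $\int\phi'\,d\mu=\int D'\,d\mu=0$, and set
$$\kappa(\rho)=\sup_{\mu\in\mathcal M}\frac{\int g\,d\mu}{\int m\,d\mu}.\tag{2.1}$$
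By scaling and reflection, the right side depends on $(a,b)$ only through $\rho$. Informally, $\mu$ describes the values of $\sqrt t\{\bar Y(t)-\tau\}/\sigma$ at which we stop measuring a unit. The numerator represents information and the denominator cost, and the two constraints single out the $\mu$ that a design can produce.

**Step 1 (pilot).** Measure each of $N_0=\lfloor n/(k_0\ell)\rfloor$ units $k_0=\lceil n^{2/5}\rceil$ times. Let $\hat f$ be the kernel density estimator based on their means, with kernel $\phi$ and bandwidth $h=k_0^{-1/2}$. Following the diagnostic function approach, take
$$\tilde\tau=\operatorname*{argmax}_{A+c_0/2\le x\le B-c_0/2}|\hat f'(x)|,\qquad \tilde a=\hat f(\tilde\tau-h\ell),\qquad\tilde b=\hat f(\tilde\tau+h\ell).$$
Let $\tilde\sigma$ be the sample standard deviation of the first unit, truncated to $[c_1,2/c_1]$.

From here on we use the *standardized scale*, on which each measurement $Y$ is replaced by $(Y-\tilde\tau)/\tilde\sigma$, and $a,b,\tilde a,\tilde b$ are accordingly multiplied by $\tilde\sigma$. On this scale the density is at most $L_1=2L/c_1$, and $(a,b)$ lies in
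$$\Theta=\{(a,b)\in[0,L_1]^2:|a-b|\ge c_0c_1\}.$$
We replace $(\tilde a,\tilde b)$ by a nearest point of $\Theta$. Steps 2 and 3 are applied independently to $N$ new units, with $N$ given by (2.4) below.

**Step 2 (screening).** Let $q$ be the power of two in $[n^{0.26},2n^{0.26})$. Inspect the unit after $t=q,2q,4q,\dots,q^3$ measurements, and put $z_t=\sqrt t\,\bar Y(t)$. Keep the unit with probability $\exp(-z_t^2/4)$ at the first inspection, and with probability $(25/32)^{1/4}\exp(-3z_t^2/20)$ at each later one. A discarded unit receives the score $\xi=0$.

The units that survive are followed according to a *plan*. A plan consists of times $s_k=\lambda^k$, $0\le k\le K$, where $\lambda>1$, and of non-negative, compactly supported Lipschitz functions $\pi_k$ and $w_k$, with $\pi_k\not\equiv0$ for $k<K$ and $\pi_K\equiv0$. Writing
$$\bar\pi_0(y)=e^{-y^2/4},\qquad\bar\pi_k=\pi_{k-1}*\gamma_{1/s_{k-1}-1/s_k},\qquad\nu_k=\bar\pi_k-\pi_k,$$
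we require that every $\nu_k$ be non-negative and that $\sum_k\int w_k\nu_k>0$.

**Step 3 (follow-up).** For $k=0,\dots,K$ in turn, compute $U_k=q^{3/2}\bar Y(s_kq^3)$ and keep the unit with probability $\pi_k(U_k)/\bar\pi_k(U_k)$. A unit released at stage $k$ receives the score $\xi=w_k(U_k)$.

To a plan and a pair $(a,b)$ we attach the quantities
$$\Psi(\vartheta)=\sum_k\int w_k(y)\nu_k(y)\,m\{\sqrt{s_k}(y-\vartheta)\}\,dy,\qquad S=\sum_k\int w_k^2(y)\nu_k(y)\,m(\sqrt{s_k}y)\,dy,$$
$$Q=1+19L_1+\sum_{k<K}(s_{k+1}-s_k)\int\pi_k(y)\,m(\sqrt{s_k}y)\,dy .$$
After normalization these give the mean score, the mean squared score, and a bound for the mean cost of a unit. A tilde indicates evaluation at $(\tilde a,\tilde b)$. Note that $\Psi$ is strictly monotone.

**Step 4 (estimation).** With $\bar\xi$ the average of the $N$ scores, the estimator on the original scale is
$$\hat\tau=\tilde\tau+\tilde\sigma q^{-3/2}\hat\vartheta,\qquad\hat\vartheta=\operatorname*{argmin}_{|\vartheta|\le1}|\tilde\Psi(\vartheta)-q^2\bar\xi|.\tag{2.2}$$
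If the budget runs out before this step, we stop and take $\hat\tau=\tilde\tau$.

It remains to choose the plan and $N$. Given $0<\epsilon<1$, Lemma 5.3 provides a finite list of plans such that, at each point of $\Theta$, one of them satisfies
$$\Psi'(0)^2/(SQ)>(1-\epsilon)\kappa(\rho).\tag{2.3}$$
We use the first plan that does so at $(\tilde a,\tilde b)$, and take
$$N=\big\lfloor(1-\epsilon)^2\,n\,\kappa(\tilde\rho)\,\tilde S\big/\{q\,\tilde\Psi'(0)^2\}\big\rfloor.\tag{2.4}$$

## 3. Asymptotic Distribution and Efficiency of the Estimator

We work under the following assumptions.

**Condition A.**

(A1) $f_X\le L$, $\tau\in[A+c_0,B-c_0]$, $|d|\ge c_0$, and $r_X$ is Lipschitz on $[A,B]$ with constant $L$;

(A2) $EZ=0$, $\sigma^2=\operatorname{Var}Z\ge c_1^2$, and $E\exp(c_1|Z|)\le2$.

The density may have other jumps outside the window. The errors need not be symmetric or continuous, and their characteristic function may vanish.

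**Theorem 3.1.** *There is a sequence $\epsilon_n\to0$, depending only on $A,B,L,c_0,c_1$, such that the procedure of Section 2 with $\epsilon=\epsilon_n$ satisfies*
$$\frac{\sqrt{n\kappa(\rho)}}{\sigma}(\hat\tau-\tau)\xrightarrow{L}N(0;1)\qquad\text{and}\qquad nE(\hat\tau-\tau)^2\to\frac{\sigma^2}{\kappa(\rho)},$$
*uniformly over the densities and error distributions that satisfy Condition A.*

To state the lower bounds, fix $f_X$ and $\eta>0$. Let $\mathcal N_\eta$ be the set of densities $f$ with the following properties:

- $f=f_X$ outside $[\tau-\eta,\tau+\eta]$;
- $f$ jumps from $a$ to $b$ at a point $\tau_f$ of this interval, and $\tau_f$ is a boundary point if $\tau$ is;
- $f\le L+\eta$, and $f-dI_{[\tau_f,\infty)}$ is Lipschitz on $[A,B]$ with constant $L+\eta$.

**Theorem 3.2.** *Let the errors be $N(0;\sigma^2)$ with $\sigma$ known, and let $f_X$ satisfy (A1). Suppose that either $\rho>0$ or $\tau$ is a boundary point. Then the following hold for every $\eta>0$.*

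(i) *With the infimum taken over all designs and all estimators $\check\tau$,*
$$\liminf_{n\to\infty}\ n\,\inf\sup_{f\in\mathcal N_\eta}E_f(\check\tau-\tau_f)^2\ge\frac{\sigma^2}{\kappa(\rho)}.$$

(ii) *With the infimum taken over fixed designs and all estimators,*
$$\liminf_{n\to\infty}\ n^{4/5}\inf\sup_{f\in\mathcal N_\eta}E_f(\check\tau-\tau_f)^2>0.$$

The next result evaluates the constant. Let $z_0\approx1.307$ be the positive zero of $D'$.

**Proposition 3.1.** *The function $\kappa$ is continuous and non-increasing on $[0,1)$, with $\kappa(0)=2/\pi$ and*
$$4\phi(z_0)^2\Big(\frac{1-\rho}{1+\rho}\Big)^2\le\kappa(\rho)\le\frac2\pi(1-\rho)^2.$$

Combining the three results gives the exact minimax risk for a boundary.

**Corollary 3.1.** *Let the errors be $N(0;\sigma^2)$, and let $\mathcal B$ be the class of densities that satisfy (A1) with $\tau$ a boundary point. Suppose that some member of $\mathcal B$ also satisfies (A1) with a smaller $L$ and a larger $c_0$. Then, over all designs and estimators,*
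$$\lim_{n\to\infty}n\,\inf\sup_{f\in\mathcal B}E_f(\check\tau-\tau_f)^2=\frac\pi2\,\sigma^2 .$$

**Remark 1.** The limit law has no bias term. At a boundary, $\hat\tau\pm1.96\,\tilde\sigma\sqrt{\pi/(2n)}$ is an asymptotic 95% confidence interval, uniformly under Condition A.

**Remark 2.** The pilot uses a fixed design and, by Lemma 5.2, has mean squared error $O(n^{-4/5}\ell^4)$. Hence Theorem 3.2(ii) is sharp up to a logarithmic factor, and the root-$n$ rate requires sequential allocation as well as replication.

**Remark 3.** Among the errors in (A2) with a given variance, normal errors are least favourable, and knowing that they are normal does not reduce the asymptotic risk. We make no claim of optimality for a known non-normal distribution. For ordinary smooth errors of order $\beta<1/2$, for instance, even the rate can be improved (Neumann (1997)).

## 4. Examples

Consider first $f_X(x)=3(-x^2+6x+5)/175$ on $[0,5]$, one of the test densities of Delaigle and Gijbels (2006). Its left jump is half the size of its right jump, and in their simulations the left endpoint was the harder to estimate. If a sequential budget $n$ is devoted to either endpoint, the asymptotic variance is $\pi\sigma^2/(2n)$. A smaller jump makes useful units rarer, but the cost of finding them is asymptotically negligible beside the cost of following them.

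Mass on the other side of the jump does matter. If the density doubles at $\tau$, Proposition 3.1 places the asymptotic variance between $2\pi\sigma^2/n$ and $79\sigma^2/n$, which is at least four times the value at a boundary.

The simplest member of $\mathcal M$ is $\delta_{z_0}+\delta_{-z_0}$, where $\delta_z$ is the unit mass at $z$. It corresponds to releasing a unit when its mean is $z_0$ standard errors from $\tilde\tau$. At a boundary its ratio in (2.1) is $\phi(z_0)^2/\{\Phi(z_0)\Phi(-z_0)\}\approx0.33$. The measures that we use to approach $2/\pi\approx0.64$ are very asymmetric. They correspond to following a unit while its mean lies *outside* the support, and releasing it when the mean returns to the boundary.

These comparisons are asymptotic. The tuning constants of Section 2 were chosen to simplify the proofs, and we have not studied finite sample performance.

## 5. Proofs of the Results

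We write $c,C$ for positive constants that may change from line to line. An event is *overwhelming* if its complement has probability $O(n^{-p})$ for every $p$, uniformly under Condition A. By (A1),
$$|r_X(x')-r_X(x)|\le C|x'-x|\quad\text{for }x\in[A+c_0/2,B-c_0/2],\ x'\in\mathbb R.\tag{5.1}$$

Besides the Bernstein and Berry–Esseen inequalities, we use two published results.

*Strong approximation* (Sakhanenko (1984)). If $EZ=0$ and $cE(|Z|^3e^{c|Z|})\le\sigma^2$, then i.i.d. copies $Z_j$ and a standard Brownian motion $W$ can be constructed so that
$$E\exp\Big\{c'c\max_{t=1,\dots,n}\Big|\sum_{j\le t}Z_j-\sigma W(t)\Big|\Big\}\le1+c\sigma\sqrt n,$$
where $c'>0$ is absolute. Under (A2), $c$ can be chosen to depend only on $c_1$.

*The van Trees inequality* (Gill and Levit (1995)). Suppose that the likelihood is smooth in a real parameter $\theta$, and that the score has mean zero and variance at most $I$. Let $p$ be a smooth prior density that vanishes at the ends of the parameter interval. Then every estimator of $\theta$ has Bayes quadratic risk at least $(I+\int p'^2/p)^{-1}$.

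### 5.1. Auxiliary results

We have $D'=1-zD$, and $D'(z)\sim-z^{-2}$ as $|z|\to\infty$. The even function
$$H(z)=e^{z^2/2}D'(z)=e^{z^2/2}-z\int_0^ze^{u^2/2}du$$
satisfies
$$H(0)=1,\qquad H''=-e^{z^2/2},\qquad H-zH'=e^{z^2/2}.\tag{5.2}$$
In particular, $D'$ is positive for $|z|<z_0$ and negative for $|z|>z_0$.

**Proof of Proposition 3.1.** Let $R=\Phi/\phi$, so that $R'=1+zR$. A standard normal variable conditioned to be below $z$ has variance $1-z/R-1/R^2$, so $R^2-zR-1>0$. Since
$$(R^2-2zR)'=2z(R^2-zR-1),$$
the function $R^2-2zR$ is smallest at $z=0$, where it equals $\pi/2$. Multiplying this inequality by $2\phi/(\pi R)$ gives
$$\frac{\phi^2}{\Phi}\le\frac2\pi\Phi+\frac4\pi\phi'.\tag{5.3}$$
Integration against $\mu\in\mathcal M$ shows that $\kappa(0)\le2/\pi$.

For $z>z_0$, the measure
$$\delta_0+\frac1{|D'(z)|}\Big\{\delta_{-z}+\frac{z\phi(z)}{z_0\phi(z_0)}\delta_{z_0}\Big\}$$
belongs to $\mathcal M$. When $m=\Phi$, the contribution of the last two atoms to both integrals in (2.1) vanishes as $z\to\infty$. The ratio therefore tends to $\phi(0)^2/\Phi(0)^2=2/\pi$.

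Now take $a=\rho$ and $b=1$. The upper bound follows from $m\ge\Phi$. The measure $\delta_{z_0}+\delta_{-z_0}$ has ratio $(1-\rho)^2\phi(z_0)^2/\{m(z_0)m(-z_0)\}$, and $m(z_0)+m(-z_0)=1+\rho$. This gives the lower bound.

Finally, take $m=x+\Phi$ with $x=\rho/(1-\rho)$. For each $\mu$ the ratio is non-increasing in $x$, while $x^2$ times the ratio is non-decreasing. The supremum inherits both properties, so it is continuous for $x>0$. It is continuous at $0$ because it is non-increasing and, as a supremum of continuous functions, lower semicontinuous. ∎

**Lemma 5.1.** *Let $0\le a<b$. There are real numbers $\alpha_1,\alpha_2$ such that*
$$g\le\kappa(\rho)\,m+\alpha_1m''+\alpha_2D'\quad\text{on }\mathbb R.\tag{5.4}$$
*If $a=0$, we may and do take $\alpha_1=4/\pi$ and $\alpha_2=0$.*

**Proof.** The case $a=0$ is (5.3). In general, let $p(x,y)$ be the supremum of $\int(g-\kappa m)\,d\mu$ over finitely supported $\mu\ge0$ with $\int m''d\mu=x$ and $\int D'd\mu=y$. Every $(x,y)$ is reached by a non-negative combination of $\delta_0$, $\delta_{z_0}$, $\delta_{-z_0}$ and $\delta_2+\delta_{-2}$, so $p>-\infty$.

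The function $p$ is superadditive and positively homogeneous, and $p(0,0)=0$ by (2.1). It is therefore finite and concave, and lies below a linear function $\alpha_1x+\alpha_2y$. Taking $\mu=\delta_z$ gives (5.4). ∎

**Lemma 5.2.** *Under Condition A, on an overwhelming event,*
$$|\tilde\tau-\tau|\le Cn^{-2/5}\ell^2,\qquad|\tilde a-a|+|\tilde b-b|+|\tilde\sigma-\sigma|\le Cn^{-1/5}\ell^2 .$$

**Proof.** Let $\bar Z$ be the mean of $k_0$ errors, $u=(x-\tau)/h$ and $\Gamma(u)=\Phi(u/\sqrt{1+\sigma^2})$. For $j=0,1,2$, (5.1) gives
$$h^jE\hat f^{(j)}(x)=E\int\phi^{(j)}(s)f_X(x-\bar Z-hs)\,ds=r_X(x)I_{\{j=0\}}+d\,E\Phi^{(j)}(u-\bar Z/h)+O(h).$$
Since $\Phi^{(j)}$ has bounded variation, the Berry–Esseen inequality shows that the last expectation is $\Gamma^{(j)}(u)+O(h)$.

Next, $h^j\hat f^{(j)}(x)$ is an average of $N_0$ i.i.d. terms whose size and variance are $O(1/h)$, and $N_0h\asymp(h^2\ell)^{-1}$. By Bernstein's inequality, it deviates from its mean by more than $h\ell^2$ with probability at most $2e^{-c\ell^3}$. It is also Lipschitz in $x$ with constant $C/h^2$. Using a grid of mesh $1/n$, we find that on an overwhelming event
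$$h^j\hat f^{(j)}(x)=r_X(x)I_{\{j=0\}}+d\,\Gamma^{(j)}(u)+O(h\ell^2),\tag{5.5}$$
uniformly over the search interval.

The case $j=1$ shows that $\tilde u=(\tilde\tau-\tau)/h\to0$. The maximum is therefore interior, and $\hat f''(\tilde\tau)=0$. Since $\Gamma''(0)=0\ne\Gamma'''(0)$, the case $j=2$ gives $\tilde u=O(h\ell^2)$. The case $j=0$ gives the bounds for $\tilde a$ and $\tilde b$. For $\tilde\sigma$, truncate the errors at $\pm\ell^2$ and apply Bernstein's inequality to their first two sample moments. ∎

The next lemma turns a measure in $\mathcal M$ into a plan. The use of self-similar solutions of the heat equation to study Brownian motion stopped at square-root boundaries, and to find sharp constants, is classical. See Shepp (1967) and Davis (1976).

**Lemma 5.3.** *For each $0<\epsilon<1$ there is a finite list of plans such that, at every $(a,b)\in\Theta$, one of them satisfies (2.3).*

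**Proof.** Both sides of (2.3) are continuous on the compact set $\Theta$, so it suffices to treat one point $(a,b)$. Given $\mu\in\mathcal M$, define
$$\psi(z)=2\int_{u<z}J(z,u)\,\mu(du),\qquad J(z,u)=e^{-u^2/2}\{zH(u)-uH(z)\}.$$
By (5.2), $J(\cdot,u)$ solves $y''-zy'+y=0$, and has value $0$ and slope $1$ at $u$. Hence, in the sense of distributions,
$$\psi''-z\psi'+\psi=2\mu.\tag{5.6}$$

The constraints on $\mu$ give $\int J(z,u)\mu(du)=0$, so we also have $\psi(z)=-2\int_{u>z}J(z,u)\mu(du)$. Thus $\psi$ is Lipschitz with compact support. By (5.2), $H(z)/z$ decreases on each half-line, so $J(z,u)>0$ for $u<z<0$ and $J(z,u)<0$ for $0<z<u$. The two formulas for $\psi$ now show that $\psi\ge0$. After rescaling $\mu$, we may suppose that $\psi\le\bar\pi_0$. Since $m''+zm'=0$, integrating (5.6) against $m$ gives
$$\int\psi\,m\,dz=\int m\,d\mu.\tag{5.7}$$

Put $\pi(s,y)=s^{-1/2}\psi(\sqrt s\,y)$, and $\pi_k=\pi(s_k,\cdot)$ for $k<K$. By (5.6), $(2s^2)^{-1}\partial_y^2\pi-\partial_s\pi$ is $s^{-2}$ times the image of $\mu$ under $z\mapsto z/\sqrt s$. Differentiating $\pi(s,\cdot)*\gamma_{1/s-1/s_k}$ in $s$ and integrating, we get, for $1\le k<K$,
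$$\nu_k(y)=\int_{s_{k-1}}^{s_k}s^{-2}\int\gamma_{1/s-1/s_k}(y-z/\sqrt s)\,\mu(dz)\,ds\ge0 .$$
Clearly $\nu_0$ and $\nu_K$ are non-negative as well.

Let the $w_k$ increase, through compactly supported Lipschitz functions, to $\sqrt{s_k}\,(|m'|/m)(\sqrt{s_k}y)$. Then $|\Psi'(0)|$ and $S$ both tend to $\sum_ks_k\int\nu_k(y)g(\sqrt{s_k}y)\,dy$. The substitution $x=s_k/s$ shows that each term with $1\le k<K$ equals
$$I_\lambda=\int_1^\lambda\int(g*\gamma_{x-1})(z\sqrt x)\,\mu(dz)\,dx .$$
As $g$ is bounded and continuous, $I_\lambda/(\lambda-1)\to\int g\,d\mu$ when $\lambda\downarrow1$. By (5.7),
$$Q=1+19L_1+K(\lambda-1)\int m\,d\mu .$$
We obtain (2.3) by choosing, in this order, $\mu$ nearly optimal in (2.1), $\lambda$ close to $1$, $K$ large, and the $w_k$ close to their limits. ∎

**Lemma 5.4.** *Fix a plan, and condition on a pilot that satisfies the bounds of Lemma 5.2. On the standardized scale, let $\vartheta=q^{3/2}\tau$. Then $\vartheta\to0$, and the score $\xi$ and the number $T$ of measurements of a new unit satisfy, uniformly under Condition A,*
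$$q^2E\xi=\Psi(\vartheta)+O(\ell^4q^{-1/2}),\qquad q^2E\xi^2=S+o(1),\qquad ET\le q\{Q+o(1)\}.$$

**Proof.** On this scale $\vartheta=O(n^{-0.01}\ell^2)$ and $\sigma=1+O(n^{-1/5}\ell^2)$.

First replace $\bar Y(t)$ by $\bar Y^*(t)=X+W(t)/t$, and mark the resulting quantities by a star. Let $p_t(y)$ be the probability that the unit is kept at all inspections up to and including $t$, given $\bar Y^*(t)=y$. The process $W(t)/t$ is a Brownian motion in the time $1/t$, independent of $X$. Hence, if $t'$ is the preceding inspection, $p_t$ equals $p_{t'}*\gamma_{1/t'-1/t}$ multiplied by the probability of being kept at $t$. By induction, in Step 2,
$$p_t(y)=(q/t)^{1/4}e^{-ty^2/4}.$$
The density of $\bar Y^*(t)$ is at most $L_1$, so the mean cost of Step 2 is at most
$$q+\sqrt{4\pi}\,L_1\sum_{t=q,2q,\dots,q^3/2}(qt)^{1/4}\le(1+19L_1)q .$$

The same recursion applies in Step 3. Given $U_k^*=y$, the unit is kept through stage $k$ with probability $q^{-1/2}\pi_k(y)$, and is released at stage $k$ with probability $q^{-1/2}\nu_k(y)$. By (5.1), the density of $U_k^*$ is
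$$q^{-3/2}\big[m\{\sqrt{s_k}(y-\vartheta)\}+O\{(1+|y|)q^{-3/2}\}\big].$$
Integrating proves the three assertions for the starred quantities.

We now return to the actual errors. By the strong approximation and normal tail bounds, on an overwhelming event we have
$$\sqrt t\,|\bar Y(t)-\bar Y^*(t)|\le C\ell^2t^{-1/2}+|\sigma-1|\ell\le C\ell^2q^{-1/2}$$
at all inspection times. Let $\Pi$ be the product of the $O(\ell)$ probabilities in Step 2. If all $|z_t^*|\le\ell$, then $\Pi=\Pi^*\{1+O(\ell^4q^{-1/2})\}$ on this event. Otherwise $\Pi$ and $\Pi^*$ are both at most $e^{-c\ell^2}$.

For $j=1,2$ we can write $E\xi^j=E\{\Pi\,F_j(U_0,\dots,U_K)\}$. Here $F_j$ is a fixed bounded Lipschitz function, because each $\bar\pi_k$ is smooth and positive and each $\pi_k$ has compact support. Since $E\Pi^*=O(q^{-2})$, removing the stars changes $E\xi^j$ by $O(\ell^4q^{-5/2})$. The same comparison for the partial products shows that $ET$ changes by $o(q)$. ∎

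For the lower bound we need a version of (5.4) that holds for every number of measurements and for densities other than a step. For $\zeta>0$, let $v=v_\zeta$ be a smooth even function such that
$$0\le v\le1,\quad v=1\text{ near }0,\quad v=0\text{ outside }[-\zeta,\zeta],\quad|xv'(x)|\le\zeta .$$
A slowly decreasing function of $\ln|x|$ has these properties. Given a density $f$, $t\ge1$ and $z\in\mathbb R$, put $F(u)=f(u/\sqrt t)$, $V(u)=v(u/\sqrt t)$, and
$$G_0=\int\phi(z-u)F(u)\,du,\qquad G_j=\int\phi^{(j)}(z-u)V(u)F(u)\,du\quad(j=1,2),$$
$$G_3=\int_0^\infty\{\phi'(z-u)-\phi'(z+u)\}V(u)\,\frac{du}u .$$
If $V$ is replaced by $1$, then $G_3=D'(z)$. Indeed, $\int_0^\infty\{\phi(z-u)-\phi(z+u)\}\,du/u$ solves $y'=1-zy$ with $y(0)=0$, and so equals $D$.

**Lemma 5.5.** *Fix $0\le a<b$ and $L_2,\eta_0,\delta>0$. Consider the densities $f\le L_2$ that have $f(0^-)=a$ and $f(0^+)=b$, are Lipschitz with constant $L_2$ on $(-\eta_0,0)$ and on $(0,\eta_0)$, and vanish on $(-\infty,0)$ if $a=0$. If $\zeta$ is small enough then, for all such $f$, all $t\ge1$ and all $z$,*
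$$\Big(\frac{G_1}{G_0}\Big)^2\le\kappa(\rho)+\delta+\alpha_1\frac{G_2}{G_0}+\alpha_2\frac{G_3}{G_0}.\tag{5.8}$$

**Proof.** Reduce $\eta_0$ so that $f\ge b/2$ on $(0,\eta_0)$ and $f\ge a/2$ on $(-\eta_0,0)$. Suppose that (5.8) fails along a sequence of values of $(\zeta,f,t,z)$ with $\zeta\to0$. After passing to a subsequence, we are in one of three cases.

*Case 1: $z$ has a finite limit $z_*$.* We may suppose that $V(1)\to\chi\in[0,1]$. Since $|V(u)-V(1)|\le\zeta\,|\ln|u||$, we have $V(u)\to\chi$ for all $u\ne0$. If $t$ stays bounded, then $\chi=0$ and $G_1,G_2,G_3\to0$, while $G_0\ge c$. Thus (5.8) eventually holds.

If $t\to\infty$, dominated convergence gives $(G_0,G_1,G_2,G_3)\to(m,\chi m',\chi m'',\chi D')(z_*)$. By (5.4),
$$\chi^2g\le\chi g\le\kappa m+\alpha_1\chi m''+\alpha_2\chi D' .$$
As $m(z_*)>0$ and $\delta>0$, (5.8) again holds eventually.

*Case 2: $z\to+\infty$, or $z\to-\infty$ with $a>0$.* It suffices to show that $G_j/G_0\to0$ for $j=1,2,3$. The two directions are treated alike, so let $z\to+\infty$, and put $\omega=\eta_0\sqrt t/8$.

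Suppose first that $z\le4\omega$ along the sequence. Then $t\to\infty$ and $G_0\ge c$. For each fixed $s$ we have $(VF)(z+s)-(VF)(z)\to0$. Since $\int\phi^{(j)}=0$, it follows that $G_1,G_2\to0$. Splitting the integral at $u=z/2$ gives $G_3=O(1/z)$.

Suppose next that $z>4\omega$. Eventually $V$ vanishes outside $[-\omega,\omega]$, so $|G_j|\le C\omega z^2\phi(z-\omega)$ for $j=1,2,3$. Integration over $[2\omega,4\omega]$ gives $G_0\ge c\,\omega\,\phi(z-2\omega)$. Hence $|G_j|/G_0\le Cz^2e^{-\eta_0z/16}\to0$.

*Case 3: $z\to-\infty$ with $a=0$.* When $z\le-3$ and $u\ge0$, we have $(z-u)^2\le(4/\pi)\{(z-u)^2-1\}$. By the Cauchy–Schwarz inequality and $V^2\le V$,
$$G_1^2/G_0\le\int_0^\infty(z-u)^2\phi(z-u)V(u)F(u)\,du\le(4/\pi)G_2 .$$
Since $\alpha_1=4/\pi$ and $\alpha_2=0$, this implies (5.8).

Each case contradicts the choice of the sequence. ∎

### 5.2. Proof of Theorem 3.1

First fix $\epsilon$. Since $|\hat\tau-\tau|\le C$, the complement of an overwhelming event affects neither conclusion. We condition on a pilot as in Lemma 5.4 and use the standardized scale. There are finitely many plans, so all bounds below are uniform.

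By (2.3) and (2.4), $Nq\tilde Q\le(1-\epsilon)n$. The mean cost of Steps 2 and 3 is therefore at most $\{1-\epsilon+o(1)\}n$, and the pilot costs at most $n/\ell$. No unit costs more than $Cq^3$. By Bernstein's inequality, the budget is exceeded with probability at most $\exp(-cn/q^3)$, where $n/q^3\asymp n^{0.22}$. We may thus analyse (2.2) as if all $N$ units were always processed.

Let $\Delta=q^2\bar\xi-\tilde\Psi(\vartheta)$. Since $\Psi$ is linear in $(a,b)$, Lemmas 5.2 and 5.4 give
$$E\Delta=O(\ell^4n^{-0.13}),\qquad\operatorname{Var}\Delta=\frac{q^2S}N\{1+o(1)\}\asymp n^{-0.22}.$$
The mean is negligible compared with the standard deviation. The scores are i.i.d. and bounded, and $N\operatorname{Var}\xi\asymp n/q^3\to\infty$. Hence $\Delta/\sqrt{\operatorname{Var}\Delta}$ is asymptotically standard normal and has a bounded fourth moment.

On $[-1,1]$ we have $|\tilde\Psi'|\ge c$ and $|\tilde\Psi''|\le C$. Therefore $|\hat\vartheta-\vartheta|\le C|\Delta|$ always, and
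$$\hat\vartheta-\vartheta=\{1+o_P(1)\}\,\Delta/\Psi'(0).$$
It follows that $\sqrt n\,q^{-3/2}(\hat\vartheta-\vartheta)$ is asymptotically centred normal, with convergence of second moments. By (2.4), its asymptotic variance is
$$\frac{nS}{qN\Psi'(0)^2}=\frac{1+o(1)}{(1-\epsilon)^2\kappa(\rho)}.$$
Returning to the original scale multiplies this by $\tilde\sigma^2=\sigma^2+o(1)$.

Finally, choose $n_2<n_3<\cdots$ such that, for $\epsilon=1/j$ and $n\ge n_j$, the errors in these approximations to the distribution function and to the second moment are uniformly below $1/j$. Taking $\epsilon_n=1/j$ for $n_j\le n<n_{j+1}$ completes the proof. ∎

### 5.3. Proof of Theorem 3.2

By an affine change of variable, take $\sigma=1$, $\tau=0$ and $a<b$. As in Wang et al. (2022), the alternatives are obtained by moving the latent values. Their sequential bound amounts to one unit of Fisher information per measurement. We show that Lemma 5.5 reduces this to $\kappa(\rho)+\delta$.

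(i) Fix $\delta>0$ and take $v=v_\zeta$ with $\zeta$ small. Let $x_\theta$ solve $\partial_\theta x_\theta=v(x_\theta-\theta)$ with $x_0=x$, and let $f_\theta$ be the image of $f_X$ under $x\mapsto x_\theta$. For small $\theta$, this map is a translation by $\theta$ near $0$ and is the identity outside $[-2\zeta,2\zeta]$. It tends to the identity in $C^2$ as $\theta\to0$.

We can therefore choose $\zeta$, and then $\theta_0>0$, so that for $|\theta|\le\theta_0$ the density $f_\theta$ belongs to $\mathcal N_\eta$ and jumps at $\theta$, and (5.8) holds for $f_\theta(\cdot+\theta)$. For smooth $\varphi$, bounded together with its derivative,
$$\frac d{d\theta}\int\varphi f_\theta=\int\varphi'(x)\,v(x-\theta)f_\theta(x)\,dx.\tag{5.9}$$

Consider any design, and label the units $1,\dots,n$ in order of first use, with $T_i=0$ for those not used. Up to a factor free of $\theta$, the likelihood of the data $\mathcal Y$ is
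$$\prod_i\int\prod_{j\le T_i}\phi(Y_{ij}-x)\,f_\theta(x)\,dx,$$
and the $X_i$ are independent given $\mathcal Y$. Fix $\theta$ and move the origin to it. By (5.9), the score is $\sum_iM_i$, where
$$M_i=E\{v(X_i)W_i\mid\mathcal Y\},\qquad W_i=\sum_{j\le T_i}(Y_{ij}-X_i).$$

Given any values of $X_1,\dots,X_n$, each new error is standard normal and independent of the past, and it contributes to only one of the $W_i$. Thus $W_i$, $W_i^2-T_i$ and $W_iW_k$, for $i\ne k$, are the final values of martingales with $n$ steps, and
$$E(W_i\mid X_1,\dots,X_n)=E(W_i^2-T_i\mid X_1,\dots,X_n)=E(W_iW_k\mid X_1,\dots,X_n)=0.\tag{5.10}$$
Hence $EM_i=0$ and, by conditional independence, $EM_iM_k=E\{v(X_i)v(X_k)W_iW_k\}=0$. The Fisher information is therefore $\sum_iEM_i^2$.

For a unit with $T_i\ge1$, evaluate $G_0,\dots,G_3$ at $t=T_i$ and $z=\sqrt{T_i}\,\bar Y_i(T_i)$. Then
$$M_i=-\sqrt{T_i}\,G_1/G_0,\qquad T_iG_2/G_0=E\{v(X_i)(W_i^2-T_i)\mid\mathcal Y\}.$$
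All such expressions are read as $0$ when $T_i=0$. By (5.10), $E(T_iG_2/G_0)=0$.

To treat $G_3$, let $\Lambda(x)=\sqrt{T_i}\,\phi(z-\sqrt{T_i}\,x)/G_0$, with $\Lambda=1$ if $T_i=0$. For every real $x$, this is the likelihood ratio of the model in which $X_i$ is fixed at $x$ to the model in which $X_i$ has density $f_\theta$. Applying (5.10) in the former model gives
$$E\Lambda'(x)=E(W_i\mid X_i=x)=0,\qquad E|\Lambda''(x)|=E(|W_i^2-T_i|\mid X_i=x)\le2n .$$
Moreover,
$$T_i\frac{G_3}{G_0}=-\int_0^\zeta\{\Lambda'(x)-\Lambda'(-x)\}\,v(x)\,\frac{dx}x .$$
The bound on $\Lambda''$ justifies the use of Fubini's theorem, and so $E(T_iG_3/G_0)=0$.

We now multiply (5.8) by $T_i$, take expectations and sum over $i$, to get
$$\sum_iEM_i^2\le\{\kappa(\rho)+\delta\}\,E\sum_iT_i\le\{\kappa(\rho)+\delta\}\,n .$$
This holds for every design and all $|\theta|\le\theta_0$. The van Trees inequality, with a fixed prior on $[-\theta_0,\theta_0]$, bounds the maximal risk below by $[\{\kappa(\rho)+\delta\}n+C]^{-1}$. Let $n\to\infty$, and then $\delta\to0$.

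(ii) Let $v=v_1$ and $h=n^{-1/5}$. For $|\theta|\le ch^2$, let $f_\theta$ be the density of $X+\theta v(X/h)$, where $X$ has density $f_X$. The map $x\mapsto x+\theta v(x/h)$ is a translation near $0$, and has first derivative $1+O(ch)$ and second derivative $O(c)$. Thus $f_\theta\in\mathcal N_\eta$ for small $c$ and large $n$, and its jump is at $\theta$.

In a fixed design the units are independent, and the error sum $W_i$ is independent of the value $X_i$ before the move. The score of unit $i$ is $E\{v(X_i/h)W_i\mid\mathcal Y\}$, whose variance is at most $T_iEv^2(X_i/h)\le ChT_i$. The van Trees inequality, with a prior rescaled to $[-ch^2,ch^2]$, gives the lower bound $(Cnh+Ch^{-4})^{-1}$, which is of order $n^{-4/5}$. ∎
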